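\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\fl}{f{}l}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\uw}{\bm u_{w}}
\newcommand*{\um}{\bm u_{\mathrm m}}
\newcommand*{\F}{\mathbb F}
\newcommand*{\HH}{\mathcal H}
\newcommand*{\Lh}{\widehat L}
\newcommand*{\Uh}{\widehat U}

\title{Tiling and scaling in Ozaki matrix multiplication and a block size threshold for tiled block LU factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast Ozaki scheme attains normwise accuracy with a number of splits that is independent of the data.
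Componentwise criteria can demand arbitrarily many splits, and block LU then falls back to ordinary matrix multiplication.
We determine how far this fallback can be reduced by dividing the output into tiles, each with its own power-of-two scaling of the inner dimension \(k\).
We assume that no overflow or underflow occurs.
For \(2^{-k}\leq\phi\leq1/2\), we construct \(\exp(O(\sqrt{k\log(1/\phi)}))\) tiles that cover all but a fraction \(\phi\) of any product and on which the normwise split count gives componentwise accuracy.
We prove that the exponent is optimal up to a constant factor when \(k\) is large, \(\phi\geq e^{-ck}\), and at most \(c\sqrt k\) splits are used, where \(c>0\) is a small constant.
The lower bound concerns the computed result, so it applies to every rule for selecting the number of splits.
For block LU of order \(n\) with tiled updates, the two bounds give a threshold at block size \(n_b\asymp\log^2n\).
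If \(n_b=o(\log^2n)\), componentwise backward stability is attained with a vanishing fraction of fallback.
If \(n_b/\log^2n\to\infty\), and each update splits \(O(n^2)\) entries into \(o(\sqrt{n_b})\) parts, then some matrices with condition number at most \(2\) force \(3/8-o(1)\) of all operations into the fallback, under a mild condition on the working precision.
These results are asymptotic, and the constants in the construction are large.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Current accelerators multiply low-precision matrices much faster than double-precision ones.
On the NVIDIA B200, the quoted FP8 and FP64 peak rates differ by more than two orders of magnitude~\cite{CM}.
It is therefore natural to ask how much of a double-precision computation can be moved to the fast units without weakening its error bounds.

The scheme of Ozaki, Ogita, Oishi, and Rump~\cite{OOOR} writes each factor of a product \(XY\) as a sum of split matrices whose products can be computed exactly.
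Mukunoki, Ozaki, Ogita, and Imamura~\cite{MOOI} adapted it to Tensor Cores.
With \(d\) splits, their fast scheme uses \(d(d+1)/2\) low-precision products.

Carson and Ma~\cite{CM} recently gave criteria for choosing \(d\).
Their normwise criterion depends only on the inner dimension \(k\), the formats, and the tolerance \(\varepsilon\).
Their criterion for the componentwise error bound \(\varepsilon\abs X\abs Y\) also involves a lower estimate \(\xi\) of \(\abs X\abs Y\) relative to the row and column maxima, and \(\xi\) can be arbitrarily small.
Their componentwise block LU algorithm therefore evaluates a whole update by ordinary multiplication whenever too many splits would be needed.
A similar dependence on the data appears for the integer scheme~\cite{ADFMT}, in the exponent span capacities of~\cite{BCG,SABB}, and in the Ozaki-II version of the block LU algorithm~\cite{CM2}.

These works choose the precision for given operands.
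One can also change the operands, since \(XY=(XD)(D^{-1}Y)\) for a positive diagonal matrix \(D\).
Such an inner scaling, familiar from fast matrix multiplication~\cite{BBDLS}, changes \(\xi\) and preserves \(\abs X\abs Y\).
Moreover, different submatrices of the output, which we call tiles, can use different scalings without any increase in the number of Tensor Core operations.
Sao et al.~\cite{Sao} study tilewise transformations for quantized products, with the expected squared error as the objective.
To our knowledge, the number of tiles needed for componentwise accuracy has not been determined.

In this work, we determine the logarithm of this number up to a constant factor, assuming no overflow or underflow.
Let \(\phi\) be the fraction of entries left to ordinary multiplication.
For \(2^{-k}\leq\phi\leq1/2\), we show that
\begin{equation}\label{eq:intro}
    \exp\Bigl(O\bigl(\sqrt{k\log(1/\phi)}\bigr)\Bigr)
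\end{equation}
tiles suffice, whatever the outer dimensions and the exponent range.
On these tiles the normwise choice of \(d\) already gives componentwise accuracy.
Conversely, for large \(k\), \(\phi\geq e^{-ck}\), and \(d\leq c\sqrt k\) with a small constant \(c\), we construct positive matrices for which the exponent in~\eqref{eq:intro} is necessary.
With too few scalings, the scheme returns zero for a positive entry.
No improvement of \(\xi\) can avoid this failure.

For block LU of order \(n\), we obtain a threshold at \(n_b\asymp\log^2n\).
For \(n_b=o(\log^2n)\), tiling gives componentwise backward stability with the Tensor Core work of the fixed normwise strategy of~\cite{CM} and a vanishing fraction of fallback.
For \(n_b/\log^2n\to\infty\), some well-conditioned matrices force a constant fraction of fallback, even if the final factors are known in advance.
This second statement assumes that \(d=o(\sqrt{n_b})\), that each update splits \(O(n^2)\) entries, and a mild condition on the working precision.

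The proofs draw on communication complexity and on algorithms for min-plus products.
The hard matrices are based on the set disjointness distribution of Babai, Frankl, and Simon~\cite{BFS}.
We add random magnitudes, because the floating point splitting skips gaps between entries.
For disjointness under product distributions, \(O(\sqrt k)\) bits of communication suffice at constant error~\cite{BGK}, and \(O(\sqrt{k\log(1/\phi)})\) bits suffice at error \(\phi\)~\cite{HMST}.
Our construction gives the latter bound for the more general problem of locating a largest entry in the sum of two real vectors, and it makes no errors on the tiles.
It uses Fredman's comparison of differences~\cite{Fredman}, the dominance approach of Chan~\cite{Chan08,Chan17}, a shrinking of the index set as in~\cite{HW}, and sampling arguments from~\cite{Clarkson,LW}.
A committee selection theorem of Jiang, Munagala, and Wang~\cite{JMW} lets us avoid a logarithmic loss in the exponent.

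The lower bounds concern methods that obtain each entry of a product either from one scaled Ozaki product or from an ordinary inner product.
They do not cover other ways of using low-precision units.
The construction establishes the correct order of growth, but its constants are too large for practical use.

The rest of the paper has the following structure.
Section~\ref{sec:preliminary} recalls the fast Ozaki scheme and defines its tiled version.
Section~\ref{sec:tiles} proves the two bounds for matrix multiplication, and Section~\ref{sec:lu} applies them to block LU.
Section~\ref{sec:example} gives an example of realistic size.

We use MATLAB-style notation, so that \(X_{I,:}\) consists of the rows of \(X\) indexed by \(I\).
Absolute values and inequalities of matrices are entrywise, and \([n]=\{1,\ldots,n\}\).
The working format is \(\F\), its unit roundoff is \(\uw\), and \(\gamma_j=j\uw/(1-j\uw)\), where \(j\uw<1\) is understood.
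The unit roundoff of the Tensor Core accumulator is \(\um\).

\section{The tiled Ozaki matrix multiplication}
\label{sec:preliminary}

\subsection{Fast Ozaki scheme}

Let \(X\in\F^{m\times k}\) and \(Y\in\F^{k\times n}\), and put
\[
    \beta=\Bigl\lfloor\frac{\log_2\um^{-1}-\log_2k}{2}\Bigr\rfloor,\qquad
    \rho=\log_2\uw^{-1}-\beta,\qquad \theta=2^{-\beta}.
\]
Each row of \(X\) and each column of \(Y\) is split separately.
The residual \(x\) is initially the vector itself.
At each step we set \(\mu=2^{\lceil\log_2\max_l\abs{x_l}\rceil}\) and \(\sigma=2^\rho\mu\), take \(\fl((x_l+\sigma)-\sigma)\) as the entries of the next split, and subtract this split from \(x\).
A zero residual has zero splits.
With \(d\) splits, the scheme computes \(X^{(r)}Y^{(s)}\) exactly for \(r+s\leq d+1\) and adds these products in the working precision to obtain \(\widehat C\).

Throughout, arithmetic is binary with rounding to nearest and ties to even.
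As in~\cite{CM}, we assume that \(\beta\geq1\) and \(\rho\geq2\), that the splits fit in the low precision, and that there is no overflow or underflow.
In asymptotic statements, the formats may vary with the dimensions so that the stated assumptions hold.

We need two results from~\cite{CM}.
By~\cite[Lemma~1]{CM},
\begin{equation}\label{eq:kappa}
    \sum_r\abs{X^{(r)}}\leq\kappa_{\rm sp}\abs X,\qquad
    \sum_s\abs{Y^{(s)}}\leq\kappa_{\rm sp}\abs Y,\qquad
    \kappa_{\rm sp}=\frac{3+\theta}{1-\theta}.
\end{equation}
For nonzero rows and columns, define
\[
    \widetilde x_i=2^{\lceil\log_2\max_l\abs{X_{il}}\rceil},\qquad
    \widetilde y_j=2^{\lceil\log_2\max_l\abs{Y_{lj}}\rceil},\qquad
    \xi_{\rm col}=\sum_{l=1}^k\min_i\frac{\abs{X_{il}}}{\widetilde x_i}\,\min_j\frac{\abs{Y_{lj}}}{\widetilde y_j}.
\]
If \(\xi_{\rm col}>0\), then~\cite[Theorem~2]{CM} gives
\begin{equation}\label{eq:cm}
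    \abs{\widehat C-XY}\leq\Bigl(\frac{k(d+1)\theta^d}{\xi_{\rm col}}+\gamma_{d(d+1)/2}\kappa_{\rm sp}^2\Bigr)\abs X\abs Y.
\end{equation}
The normwise strategy of~\cite{CM} requires only that
\begin{equation}\label{eq:normwise}
    4k(d+1)\theta^d\leq\frac\varepsilon2,\qquad \gamma_{d(d+1)/2}\kappa_{\rm sp}^2\leq\frac\varepsilon2.
\end{equation}
The least \(d\) satisfying the first inequality is \(O(\log(k/\varepsilon))\).

\subsection{Tiled Ozaki scheme}

A \emph{scaling} is a diagonal \(k\times k\) matrix whose diagonal entries are powers of two.
A \emph{tiling} is a family of disjoint rectangles \(I\times J\subseteq[m]\times[n]\), called \emph{tiles}.
The sets \(I\) and \(J\) need not be contiguous.
Positions outside all tiles are \emph{fallback entries}, and their proportion among the \(mn\) positions is the \emph{fallback fraction} \(\phi\).
The \emph{perimeter} \(\Pi\) is the sum of \(\abs I+\abs J\) over all tiles.
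Algorithm~\ref{alg:tiled} gives the resulting method.
The two options in~\cite{CM} are a single full tile without scaling and the empty tiling.

\begin{algorithm}[t]
\caption{Tiled Ozaki matrix multiplication}
\label{alg:tiled}
\begin{algorithmic}[1]
\REQUIRE \(X\in\F^{m\times k}\), \(Y\in\F^{k\times n}\), a tiling, and a scaling and split count for each tile
\ENSURE \(\widehat C\approx XY\)
\FOR{each tile \(I\times J\), with scaling \(D\)}
    \STATE Compute \(\widehat C_{I,J}\) by the fast Ozaki scheme from \(X_{I,:}D\) and \(D^{-1}Y_{:,J}\).
\ENDFOR
\STATE Compute each fallback entry by an ordinary inner product in the working precision.
\end{algorithmic}
\end{algorithm}

Table~\ref{tab:cost} lists the costs.
Tiling does not increase the work for the split products or their accumulation.
It does increase the number of entries that must be split, which is \(k\Pi\).
A natural budget is \(k\Pi=O(mn)\), under which splitting costs at most a constant times as much as accumulating a full product.
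This budget holds, for example, if every tile has at least \(k\) rows and \(k\) columns.

\begin{table}[t]
\centering
\caption{Operation counts for Algorithm~\ref{alg:tiled} with a given tiling and \(d\) splits per tile.}
\label{tab:cost}
\begin{tabular}{lcc}
\hline
& Working precision & Tensor Cores\\
\hline
Scaling and splitting & \(O(dk\Pi)\) & \(0\)\\
Split products & \(0\) & \(d(d+1)(1-\phi)mnk\)\\
Accumulation & \(O(d^2mn)\) & \(0\)\\
Fallback & \(2\phi mnk\) & \(0\)\\
\hline
\end{tabular}
\end{table}

\section{Bounds on the number of tiles in Ozaki multiplication}
\label{sec:tiles}

We study tilings for which Algorithm~\ref{alg:tiled} satisfies
\begin{equation}\label{eq:cw}
    \abs{\widehat C-XY}\leq\bar\varepsilon\abs X\abs Y.
\end{equation}
The lower bound holds for every \(\bar\varepsilon<1\), and it allows the tiles, scalings, and split counts to depend on \(X\) and \(Y\) in any way.
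The upper bound uses a split count satisfying~\eqref{eq:normwise} and attains \(\bar\varepsilon=\max\{\varepsilon,\gamma_k\}\).

\subsection{Lower bound}
\label{subsec:lower}

We first describe how a vector of powers of two is split.

\begin{lemma}\label{lem:powers}
Suppose that the nonzero entries of the residual are positive powers of two, and let \(\mu\) be the largest of them.
Then the next split consists of the entries in \((\theta\mu,\mu]\), unchanged, and is zero elsewhere.
\end{lemma}

\begin{proof}
The floating point numbers in \([\sigma,2\sigma]\) have spacing \(2\uw\sigma=2\theta\mu\).
A power of two \(x_l\in(\theta\mu,\mu]\) is a multiple of this spacing and is less than \(\sigma\), so \(x_l+\sigma\) is exact.
If \(0\leq x_l\leq\theta\mu\), then \(x_l+\sigma\) rounds to \(\sigma\), also in the case of a tie.
\end{proof}

Thus \(d\) splits reach an entry only if all larger entries lie in \(d\) windows of ratio \(1/\theta\).
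The windows adapt to the row, and the scaling may be chosen to help them.
The following theorem shows that one scaling can nevertheless help only a few rows and columns.

\begin{theorem}\label{thm:lower}
Let \(n\geq2\) and \(d\geq1\), put
\[
    h=16(d+\ln n),\qquad q=\Bigl\lceil\frac{6k\ln(64d)}{h}\Bigr\rceil,
\]
and assume that \(k\geq2h\).
There are \(X\in\F^{n\times k}\) and \(Y\in\F^{k\times n}\) with entries in \(\{1,\theta,\ldots,\theta^{16d}\}\), and a set \(\HH\) of at least \(e^{-2h^2/k}n^2\) positions, with the following property.
For every scaling \(D\), there are fewer than \(q\) rows and fewer than \(q\) columns outside which the fast Ozaki scheme, applied to \(XD\) and \(D^{-1}Y\) with at most \(d\) splits, returns zero at every position of \(\HH\).

Consequently, if Algorithm~\ref{alg:tiled} uses at most \(d\) splits and \(N\) distinct scalings on these matrices, and~\eqref{eq:cw} holds with \(\bar\varepsilon<1\), then
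\begin{equation}\label{eq:lower}
    \phi\geq e^{-2h^2/k}-\frac{q\min\{\Pi,\,2nN\}}{n^2}.
\end{equation}
\end{theorem}

\begin{proof}
Let \(H=8d\), and choose the entries \(X_{il}=\theta^{a_{il}}\) and \(Y_{lj}=\theta^{b_{lj}}\) independently.
With probability \(h/k\) an entry is \emph{large}, and its exponent is uniform in \(\{0,\ldots,H-1\}\).
Otherwise its exponent is \(2H\).
Let \(\HH\) consist of the positions \((i,j)\) for which there is no \(l\) such that \(X_{il}\) and \(Y_{lj}\) are both large.

For \(P\subseteq[k]\) and \(s\in\mathbb R^k\), call row \(i\) \emph{exceptional for \((P,s)\)} if the numbers
\[
    a_{il}-s_l,\qquad l\in P,\quad X_{il}\text{ large},
\]
can be covered by \(d\) intervals of the form \([c,c+1)\).
Exceptional columns of \(Y\) are defined in the same way.

We first show that a nonzero output in \(\HH\) requires an exceptional row or column.
Write \(D=\diag(\theta^{-s_l})\).
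Multiplying \(D\) by a power of two does not change the output, so we may assume that zero is a median of the \(s_l\).
Then \(P=\{l:s_l\geq0\}\) and \(P'=\{l:s_l\leq0\}\) each have at least \(k/2\) elements.
Suppose that the output at \((i,j)\in\HH\) is nonzero.
By Lemma~\ref{lem:powers}, there is an \(l\) for which both \(\theta^{a_{il}-s_l}\) and \(\theta^{b_{lj}+s_l}\) are extracted in the first \(d\) splits.
Since \(a_{il}+b_{lj}\geq2H\), one of these two exponents is at least \(H\).
If it is the first, then every large entry of row \(i\) with index in \(P\) has a smaller exponent after scaling, and so is also extracted in the first \(d\) splits.
By Lemma~\ref{lem:powers}, row \(i\) is exceptional for \((P,s)\).
If it is the second, then column \(j\) is exceptional for \((P',-s)\).

We next bound the number of exceptional rows for all \(s\) at once.
Fix \(P\) with \(\abs P\geq k/2\) and a set of \(q\) rows, and condition on which entries are large.
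Let \(\nu_i\) be the number of large entries of row \(i\) in \(P\).
Suppose that all \(q\) rows are exceptional for some \((P,s)\).
Then the \(\nu_i\) entries of each row can be partitioned into at most \(d\) nonempty groups, where each group \(g\) has a number \(c_g\) such that its entries satisfy
\[
    a_{il}=\lceil s_l+c_g\rceil\in\bigl\{\lceil s_l\rceil+\lceil c_g\rceil-1,\ \lceil s_l\rceil+\lceil c_g\rceil\bigr\}.
\]
Since \(0\leq a_{il}<H\), these exponents are determined by the partitions, the residues of the \(\lceil s_l\rceil\) and \(\lceil c_g\rceil\) modulo \(H\), and one bit for each entry.
A set of \(\nu\) elements has at most \(d^\nu/t!\) partitions into \(t\leq d\) nonempty groups.
The conditional probability of the supposed event is therefore at most
\[
    H^k\prod_i\Bigl(\frac2H\Bigr)^{\nu_i}\sum_{t=0}^d\frac{d^{\nu_i}H^t}{t!}
    \leq H^k\prod_i(8e)^d\,4^{-\nu_i}.
\]
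The \(\nu_i\) are independent, and \(\mathbb E\,4^{-\nu_i}=(1-3h/(4k))^{\abs P}\leq e^{-3h/8}\).
Also \(n(8e)^d\leq e^{h/5}\).
Summing over \(P\) and over the sets of rows gives a probability of at most
\[
    (2H)^k\bigl(n(8e)^de^{-3h/8}\bigr)^q\leq(16d)^ke^{-qh/6}\leq4^{-k}.
\]
The same bound holds for the columns.
Hence, outside an event of probability at most \(2\cdot4^{-k}\), every \((P,s)\) with \(\abs P\geq k/2\) has fewer than \(q\) exceptional rows and fewer than \(q\) exceptional columns.

Finally, put \(z=h^2/k\), so that \(256/k\leq z\leq k/4\).
We have
\[
    \mathbb E\,\frac{\abs\HH}{n^2}=\Bigl(1-\frac{h^2}{k^2}\Bigr)^k\geq e^{-4z/3}
    \geq e^{-2z}+\frac{2z}{3}e^{-2z}\geq e^{-2z}+2\cdot4^{-k}.
\]
Since \(\abs\HH\leq n^2\), some outcome outside the excluded event has \(\abs\HH\geq e^{-2z}n^2\).
This proves the first assertion.

All entries of \(XY\) are positive, so~\eqref{eq:cw} with \(\bar\varepsilon<1\) rules out zero outputs.
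A tile \(I\times J\) thus contains at most \(q(\abs I+\abs J)\) positions of \(\HH\).
All tiles with the same scaling together contain at most \(2qn\) of them.
The remaining positions of \(\HH\) are fallback entries, which proves~\eqref{eq:lower}.
\end{proof}

\begin{remark}
The proof is unchanged if all \(d^2\) split products are retained.
It also applies to any fixed-point method that replaces by zero every entry at most \(\theta^d\) times the maximum of its row of \(XD\) or column of \(D^{-1}Y\).
Indeed, the other entries lie in \(d\) consecutive windows.
This includes the integer scheme of~\cite{ADFMT} and the Ozaki-II scheme of~\cite{BCG,CM2} at the corresponding bit counts.
\end{remark}

\subsection{Upper bound}
\label{subsec:upper}

Now let \(X\) and \(Y\) be arbitrary nonzero matrices.
In this subsection we write
\[
    a_{il}=\lceil\log_2\abs{X_{il}}\rceil,\qquad b_{lj}=\lceil\log_2\abs{Y_{lj}}\rceil,\qquad f_{ij}(l)=a_{il}+b_{lj}.
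\]
If the exponents of the nonzero entries of both matrices lie in \([a_-,a_+]\), we assign the exponent \(2a_--a_+-1\) to every zero entry.
Each zero term \(X_{il}Y_{lj}\) then has a smaller value of \(f\) than each nonzero term.

Let \(K\subseteq[k]\) be nonempty.
We say that \(K'\subseteq K\) \emph{suffices for \(K\)} on a rectangle if \(\max_{K'}f_{ij}=\max_Kf_{ij}\) at each of its positions.
If \(\{l_*\}\) suffices for \(K\), we call \(l_*\) a \emph{leading index for \(K\)}.
A leading index yields a suitable scaling.

\begin{lemma}\label{lem:scaling}
Let \(l_*\) be a leading index for \([k]\) on \(I\times J\).
Put \(s_l=\min_{i\in I}(a_{il_*}-a_{il})\) and \(D=\diag(2^{s_l})\).
If \(d\) satisfies~\eqref{eq:normwise}, then the fast Ozaki scheme applied to \(X_{I,:}D\) and \(D^{-1}Y_{:,J}\) has error at most \(\varepsilon\abs{X_{I,:}}\abs{Y_{:,J}}\).
\end{lemma}

\begin{proof}
On the tile we have \(a_{il_*}-a_{il}\geq b_{lj}-b_{l_*j}\).
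Hence
\begin{equation}\label{eq:aligned}
    a_{il}+s_l\leq a_{il_*},\qquad b_{lj}-s_l\leq b_{l_*j},\qquad s_{l_*}=0.
\end{equation}
If \(X_{il_*}Y_{l_*j}=0\), then all terms at \((i,j)\) vanish, and the scheme returns zero by~\eqref{eq:kappa}.
Each output depends only on its own row and column, so we may delete the rows with \(X_{il_*}=0\) and the columns with \(Y_{l_*j}=0\).
For the remaining scaled matrices,~\eqref{eq:aligned} gives \(\widetilde x_i=2^{a_{il_*}}\) and \(\widetilde y_j=2^{b_{l_*j}}\).
The term \(l=l_*\) alone shows that \(\xi_{\rm col}>1/4\).
The result follows from~\eqref{eq:cm} and~\eqref{eq:normwise}.
\end{proof}

It remains to cover most positions by few tiles that have leading indices.
The following lemmas hold for arbitrary real \(a_{il}\) and \(b_{lj}\), and in them the integer \(k\) is only an upper bound on \(\abs K\).
We start with a standard median recursion of the kind used in~\cite{Chan08}.

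\begin{lemma}\label{lem:base}
Let \(\abs K\leq k\), and let \(\lambda\geq1\) be an integer.
Every rectangle contains at most \(2^{6(k+\lambda)}\) disjoint tiles, each with a leading index for \(K\), that cover all but a fraction \(2^{-\lambda}\) of it.
\end{lemma}

\begin{proof}
We maintain a partition into rectangles, each with a set of surviving indices that suffices for \(K\).
In one round we treat every rectangle with at least two survivors \(l\) and \(l'\).
Put \(u_i=a_{il}-a_{il'}\) and \(v_j=b_{l'j}-b_{lj}\), and let \(\mu\) be a median of the \(u_i\) on that rectangle.
We can delete \(l'\) on \(\{u_i\geq\mu\}\times\{v_j\leq\mu\}\) and delete \(l\) on \(\{u_i\leq\mu\}\times\{v_j>\mu\}\).
These two pieces cover at least half of the rectangle, and the rest consists of two further rectangles.

Give a position the weight \(2^z\) if its rectangle has \(z\geq2\) survivors, and weight zero otherwise.
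The average weight starts at no more than \(2^k\), and each round multiplies it by at most \(3/4\).
After \(3(k+\lambda)\) rounds it is at most \(2^{-\lambda}\), and there are at most \(4^{3(k+\lambda)}\) rectangles.
Those with one survivor are the tiles.
\end{proof}

The next lemma is a form of the theorem on approximately stable committees in~\cite{JMW}, with coordinates as voters and vectors as candidates.
We include the proof, which follows~\cite{CJMW,JMW}.
A vector \(u\) \emph{beats} a set \(B\) of vectors at \(l\) if \(u_l<\min_{w\in B}w_l\).
The minimum over the empty set is \(+\infty\).

\begin{lemma}\label{lem:committee}
Let \(V\subset\mathbb R^K\) be finite, and let \(t\geq1\) be an integer.
There is a set \(B\subseteq V\) with \(\abs B\leq3t\) such that every \(u\in V\) beats \(B\) at no more than \(8\abs K/t\) indices.
\end{lemma}

\begin{proof}
We may assume that \(V\) is nonempty.
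We claim that for \(K'\subseteq K\) and an integer \(\tau\geq0\), there are \(B'\subseteq V\) and \(K''\subseteq K'\), with \(\abs{B'}\leq\tau\) and \(\abs{K''}\geq\abs{K'}/2\), such that every \(u\in V\) beats \(B'\) at no more than \(2\abs{K'}/(\tau+1)\) indices of \(K''\).

This is trivial for \(\tau=0\).
For \(\tau\geq1\), draw \(u\) and the \(\tau\) members of \(B'\) independently from any one distribution on \(V\).
By symmetry, \(u\) beats \(B'\) at a given index with probability at most \(1/(\tau+1)\).
The minimax theorem therefore gives a random \(B'\) that each fixed \(u\in V\) beats at no more than \(\abs{K'}/(\tau+1)\) indices of \(K'\) in expectation.
Let \(\mu_l\) be a median of the random variable \(\min_{w\in B'}w_l\).
Each \(l\in K'\) with \(u_l<\mu_l\) contributes at least \(1/2\) to this expectation, so there are at most \(2\abs{K'}/(\tau+1)\) such indices.
Some outcome of \(B'\) has \(\min_{w\in B'}w_l\leq\mu_l\) for at least half of the \(l\in K'\).
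Taking these indices as \(K''\) proves the claim.

Apply the claim for \(\nu=0,1,\ldots\) with \(\tau=\lfloor t(2/3)^\nu\rfloor\), starting from \(K'=K\) and removing \(K''\) each time.
Let \(B\) be the union of the sets \(B'\).
Then \(\abs B\leq3t\), and the number of indices at which any \(u\in V\) beats \(B\) is at most
\[
    \sum_{\nu\geq0}\frac{2\abs K2^{-\nu}}{t(2/3)^\nu}=\frac{8\abs K}{t}.\qedhere
\]
\end{proof}

We use this lemma to discard most indices, given one index that is nearly maximal.
The thresholds that separate rows from columns will be coordinatewise minima over a few sampled rows, so that only few different thresholds occur.

\begin{lemma}\label{lem:reduce}
Let \(\lambda\geq3\) and \(k\geq2^{30}\lambda\) be integers, let \(\abs K\leq k\), and let \(l_*\in K\).
Call \((i,j)\in I\times J\) \emph{good} if \(f_{ij}(l)>f_{ij}(l_*)\) for at most \(32\lambda\) indices \(l\in K\).
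A randomized procedure with \((\abs I+\abs J)2^{O(\sqrt{k\lambda})}\) operations finds \(2^{O(\sqrt{k\lambda})}\) disjoint rectangles in \(I\times J\), each with a set \(K'\) of at most \(k/16\) indices that suffices for \(K\).
The expected number of good positions outside these rectangles is at most \(2\cdot2^{-\lambda}\abs I\abs J\).
\end{lemma}

\begin{proof}
Put \(u_{il}=a_{il_*}-a_{il}\) and \(v_{lj}=b_{lj}-b_{l_*j}\).
Then \(f_{ij}(l)>f_{ij}(l_*)\) if and only if \(v_{lj}>u_{il}\).
Set
\[
    t=\bigl\lceil\sqrt{k/\lambda}\bigr\rceil,\qquad g=96t\lambda,\qquad M=3t\,4^\lambda.
\]
We have \(8k/t\leq g\leq192\sqrt{k\lambda}\) and \(128g\leq k\).

Sample \(i_1,\ldots,i_M\) independently and uniformly from \(I\).
For \(B\subseteq[M]\) with \(\abs B\leq3t\), define
\[
    s_l^B=\min_{\nu\in B}u_{i_\nu l},\qquad
    R_i^B=\{l\in K:u_{il}<s_l^B\},\qquad
    S_j^B=\{l\in K:v_{lj}>s_l^B\}.
\]
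There are at most \((eM/(3t))^{3t}=(e4^\lambda)^{3t}\) such sets \(B\).
For each \(j\in J\), apply Lemma~\ref{lem:committee} to the vectors \((u_{i_\nu l})_{l\in K}\) for which \((i_\nu,j)\) is good.
We obtain a set \(B=B(j)\) of at most \(3t\) of these samples such that
\begin{equation}\label{eq:sample}
    \abs{R_{i_\nu}^{B}}\leq g\quad\text{whenever }(i_\nu,j)\text{ is good}.
\end{equation}
Every \(l\in S_j^B\) satisfies \(v_{lj}>u_{i_\nu l}\) for some \(\nu\in B\), so \(\abs{S_j^B}\leq3t\cdot32\lambda=g\).

Divide \(K\) into \(128g\) groups, possibly empty, of at most \(k/(64g)\) indices each.
Classify the columns \(j\) by \(B=B(j)\) and by the set of groups that meet \(S_j^B\).
For each class of columns, discard the rows with \(\abs{R_i^B}>g\), and classify the other rows by the set of groups that meet \(R_i^B\).
This gives at most
\[
    (e4^\lambda)^{3t}(128e)^{2g}=2^{O(\sqrt{k\lambda})}
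\]
disjoint rectangles.
On each of them, let \(K'\) consist of \(l_*\) and the at most \(2g\) groups recorded by the two classes.
Then \(\abs{K'}\leq k/32+1\leq k/16\).
For \(l\in K\setminus K'\) we have \(v_{lj}\leq s_l^B\leq u_{il}\), and hence \(f_{ij}(l)\leq f_{ij}(l_*)\).
Thus \(K'\) suffices for \(K\).

To bound the loss, fix \(j\), and call a row \(i\) \emph{lost for \(B\)} if \((i,j)\) is good and \(\abs{R_i^B}>g\).
Fix \(B\) and condition on the samples that it indexes.
If more than \(2^{-\lambda}\abs I\) rows are lost for \(B\), then the other samples miss all of them with probability at most \(\exp(-2^{-\lambda}(M-3t))\).
By~\eqref{eq:sample}, no sampled row is lost for \(B(j)\).
The probability that more than \(2^{-\lambda}\abs I\) rows are lost for \(B(j)\) is therefore at most
\[
    (e4^\lambda)^{3t}e^{-2^{-\lambda}(M-3t)}
    =\exp\bigl(3t(1+2\lambda\ln2-2^\lambda+2^{-\lambda})\bigr)\leq2^{-\lambda},
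\]
where we used \(\lambda\geq3\).
The expected number of uncovered good positions in column \(j\) is thus at most \(2\cdot2^{-\lambda}\abs I\).

Finally, \(k\), \(M\), and the number of sets \(B\) are all \(2^{O(\sqrt{k\lambda})}\).
Finding each \(B(j)\) by exhaustive search and forming the classes therefore takes the stated number of operations.
\end{proof}

Algorithm~\ref{alg:find} combines these steps.
Its first recursive call supplies a nearly maximal index, and its second call works on the indices that remain.

\begin{algorithm}[t]
\caption{\(\textsc{Tile}(I\times J,K,k,\lambda)\)}
\label{alg:find}
\begin{algorithmic}[1]
\REQUIRE integers \(k\geq\lambda\geq3\) and an index set with \(1\leq\abs K\leq k\)
\ENSURE disjoint tiles in \(I\times J\), each with a leading index for \(K\)
\STATE If \(k\leq2^{31}\lambda\), return the tiles of Lemma~\ref{lem:base}.
\STATE Set \(k'=\lfloor k/16\rfloor\) and \(\lambda'=\lambda+3\).
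\STATE Choose a uniformly random set \(Q\subseteq K\) of size \(\min\{\abs K,k'\}\).
\STATE Call \(\textsc{Tile}(I\times J,Q,k',\lambda')\).\label{line:first}
\STATE On each resulting tile, apply Lemma~\ref{lem:reduce} to \(K\), with its leading index and with \(\lambda'\).\label{line:reduce}
\STATE For each resulting rectangle \(I'\times J'\), with set \(K'\), call \(\textsc{Tile}(I'\times J',K',k',\lambda')\).\label{line:second}
\STATE Return all tiles found in Line~\ref{line:second}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is an absolute constant \(c_1\geq1\) with the following property.
Let \(X\in\F^{m\times k}\), \(Y\in\F^{k\times n}\), and \(0<\phi\leq1/2\), and put
\[
    N=\exp\Bigl(c_1\sqrt{k\ln(1/\phi)}+c_1\ln(1/\phi)\Bigr).
\]
A randomized algorithm finds at most \(N\) tiles with scalings, and with fallback fraction at most \(\phi\), in an expected \(O((m+n)N)\) operations on exponents and indices.
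With these tiles and any \(d\) satisfying~\eqref{eq:normwise}, Algorithm~\ref{alg:tiled} always satisfies~\eqref{eq:cw} with \(\bar\varepsilon=\max\{\varepsilon,\gamma_k\}\).
\end{theorem}

\begin{proof}
If \(X\) or \(Y\) is zero, one tile suffices.
Otherwise we prove the following by induction on \(k\), for a large absolute constant \(c_0\).
Algorithm~\ref{alg:find} returns at most \(2^{c_0\sqrt{k\lambda}}\) tiles with leading indices, uses at most \((\abs I+\abs J)2^{c_0\sqrt{k\lambda}}\) operations, and leaves an expected fraction at most \(2^{-\lambda}\) uncovered.

If \(k\leq2^{31}\lambda\), then \(k+\lambda=O(\sqrt{k\lambda})\), and the claims follow from Lemma~\ref{lem:base} and its proof.
Otherwise \(\lambda'\leq2\lambda\), \(k\geq2^{30}\lambda'\), and \(k'\geq\lambda'\), so all calls are valid.
A leading index for \(K'\) is a leading index for \(K\), since \(K'\) suffices for \(K\).

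Lines~\ref{line:first} and~\ref{line:second} each lose an expected fraction at most \(2^{-\lambda'}\) of the positions.
The good positions lost in Line~\ref{line:reduce} account for at most \(2\cdot2^{-\lambda'}\).
A position covered in Line~\ref{line:first} fails to be good only if \(Q\) misses the \(32\lambda'\) indices with the largest values of \(f_{ij}\), where ties are broken by a fixed rule.
Since \(k'\geq k/32\), this has probability at most \((31/32)^{32\lambda'}\leq2^{-\lambda'}\).
The total expected loss is at most \(5\cdot2^{-\lambda'}\leq2^{-\lambda}\).

The numbers of rectangles in the three stages multiply.
Hence, for an absolute constant \(c\), the binary logarithms of the number of tiles and of the cost divided by \(\abs I+\abs J\) are both at most
\[
    2c_0\sqrt{k'\lambda'}+c\sqrt{k\lambda'}
    \leq\Bigl(\frac{c_0}{\sqrt2}+\sqrt2\,c\Bigr)\sqrt{k\lambda}
    \leq c_0\sqrt{k\lambda},
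\]
provided that \(c_0\geq5c\).
This completes the induction.

Now put \(\lambda=\lceil\log_2(1/\phi)\rceil+2\) and call \(\textsc{Tile}([m]\times[n],[k],\max\{k,\lambda\},\lambda)\).
By Markov's inequality, the uncovered fraction is at most \(\phi\) with probability at least \(3/4\).
We test this by adding the areas of the tiles, and repeat the call if necessary.
Lemma~\ref{lem:scaling} supplies the scalings and the error bound on the tiles.
The fallback entries satisfy the usual inner product bound with \(\gamma_k\).
\end{proof}

\subsection{Comparison of the two bounds}
\label{subsec:compare}

For \(\phi\geq2^{-k}\), the first term in the exponent of \(N\) dominates, which gives~\eqref{eq:intro}.
This exponent can be improved only by a constant factor.

\begin{corollary}\label{cor:sharp}
Let \(k\) be sufficiently large, let \(\exp(-2^{-16}k)\leq\phi\leq1/2\), and put \(\Lambda=\sqrt{k\ln(1/\phi)}\).
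For \(1\leq d\leq\Lambda/64\), there are positive matrices \(X\) and \(Y\) with inner dimension \(k\) for which the following holds.
If Algorithm~\ref{alg:tiled} uses at most \(d\) splits, has fallback fraction at most \(\phi\), and satisfies~\eqref{eq:cw} with \(\bar\varepsilon<1\), then it uses at least \(e^{\Lambda/128}\) distinct scalings.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with \(n=\lfloor e^{\Lambda/64}\rfloor\).
Then \(h\leq\Lambda/2\leq k/2\), \(e^{-2h^2/k}\geq\sqrt\phi\), and \(q\leq2k\).
Since \(\sqrt\phi-\phi\geq2\phi/5\), inequality~\eqref{eq:lower} gives
\[
    N\geq\frac{\phi n}{10k}\geq\frac{\phi\,e^{\Lambda/64}}{20k}.
\]
We have \(\ln(1/\phi)\leq\Lambda/256\) by assumption, and \(\ln(20k)\leq\Lambda/256\) for large \(k\).
\end{proof}

When the outer dimension is given, the two bounds produce a threshold in \(k\).

\begin{corollary}\label{cor:threshold}
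Let \(n\geq2\) and \(c_2=1/(16c_1^2)\).
\begin{enumerate}
\item Every product with outer dimensions at most \(n\) has a tiling with the accuracy stated in Theorem~\ref{thm:upper}, with at most \(\sqrt n\) tiles, and with fallback fraction at most
\begin{equation}\label{eq:phink}
    \phi_{n,k}=2\exp\Bigl(-\frac{c_2\ln^2n}{k+\ln n}\Bigr).
\end{equation}
It can be found in an expected \(O(n^{3/2})\) operations.
If \(n\to\infty\) and \(k=o(\log^2n)\), then \(\phi_{n,k}\to0\) and \(k\Pi=o(n^2)\).
\item Let \(n\to\infty\), \(k/\log^2n\to\infty\), and \(d=o(\sqrt k)\).
On the matrices of Theorem~\ref{thm:lower}, every run of Algorithm~\ref{alg:tiled} with at most \(d\) splits and \(k\Pi=O(n^2)\) that satisfies~\eqref{eq:cw} with \(\bar\varepsilon<1\) has fallback fraction \(1-o(1)\).
\end{enumerate}
\end{corollary}

\begin{proof}
If \(\phi_{n,k}>1\), use the empty tiling.
Otherwise apply Theorem~\ref{thm:upper} with \(\phi=\phi_{n,k}/2\).
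Each term in the exponent of \(N\) is at most \((\ln n)/4\), so \(N\leq\sqrt n\) and \(\Pi\leq2n^{3/2}\).
In the second part, \(h^2/k\to0\) and \(q/k\leq6\ln(4h)/h+1/k\to0\), so the claim follows from~\eqref{eq:lower}.
\end{proof}

\section{Bounds on the fallback in block LU}
\label{sec:lu}

Let \(A\in\F^{n\times n}\) with \(n=pn_b\).
Step \(t\) of block LU factors the current panel, solves a triangular system for the corresponding block row of \(U\), and subtracts a trailing product of inner dimension \(n_b\) from the remaining submatrix.
As in~\cite{CM}, the panel factorization, the solve, and the subtraction use standard working-precision arithmetic.
We call the method \emph{tiled block LU} if the trailing products are computed by Algorithm~\ref{alg:tiled}.
If partial pivoting is used, \(A\) denotes the permuted matrix.

\subsection{Componentwise stability}

\begin{theorem}\label{thm:lu-upper}
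Let \(d\) satisfy~\eqref{eq:normwise} with \(k=n_b\), and put \(\bar\varepsilon=\max\{\varepsilon,\gamma_{n_b}\}\).
Suppose that tiled block LU uses \(d\) splits and the tilings in the first part of Corollary~\ref{cor:threshold}, and that it runs to completion.
Then every update has fallback fraction at most \(\phi_{n,n_b}\), and
\begin{equation}\label{eq:lu-upper}
    \abs{A-\Lh\Uh}\leq\bigl(3(1+\gamma_p)\bar\varepsilon+\gamma_p\bigr)\abs\Lh\abs\Uh.
\end{equation}
\end{theorem}

\begin{proof}
In this proof, subscripts denote blocks.
Let \(\widehat C^{(t)}\) be the computed product at step \(t\), and put
\[
    E^{(t)}_{ij}=\abs{\widehat C^{(t)}_{ij}-\Lh_{it}\Uh_{tj}}+\uw\abs{\widehat C^{(t)}_{ij}}.
\]
With \(s=\min\{i,j\}\), \cite[Corollary~1]{CM} and the discussion following it give
\[
    \abs{A-\Lh\Uh}_{ij}\leq(1+\gamma_{s-1})\Bigl(\sum_{t<s}E^{(t)}_{ij}+\gamma_{n_b}\abs{\Lh_{is}}\abs{\Uh_{sj}}\Bigr)+\gamma_{s-1}(\abs\Lh\abs\Uh)_{ij}.
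\]
By Theorem~\ref{thm:upper},
\[
    E^{(t)}_{ij}\leq\bigl((1+\uw)\bar\varepsilon+\uw\bigr)\abs{\Lh_{it}}\abs{\Uh_{tj}}\leq3\bar\varepsilon\abs{\Lh_{it}}\abs{\Uh_{tj}}.
\]
Summing over \(t\) proves~\eqref{eq:lu-upper}.
The bound on the fallback fraction is~\eqref{eq:phink}.
\end{proof}

\subsection{Lower bound for large block sizes}

A componentwise stable factorization does not need every trailing product to be componentwise accurate.
The reference matrix \(\mathcal G\) of~\cite{CM} exploits this fact, so Theorem~\ref{thm:lower} does not apply directly.
We repeat the same hard product in half of the steps.
Each of these steps then supplies a fraction of order \(1/p\) of the relevant entries of \(\abs\Lh\abs\Uh\).

\begin{theorem}\label{thm:lu-lower}
Let \(n=pn_b\geq4\), with \(p\) even and \(p\gamma_{n_b+p}\leq1\).
For \(d\geq1\), define \(h\) and \(q\) as in Theorem~\ref{thm:lower} with \(n/2\) and \(n_b\) in place of \(n\) and \(k\), and assume that \(n_b\geq2h\).
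There is a strictly diagonally dominant \(A\in\F^{n\times n}\) with \(\kappa_2(A)\leq2\) and the following property.
Suppose that tiled block LU, with partial pivoting or without pivoting, uses arbitrary tilings and scalings and at most \(d\) splits, and that
\begin{equation}\label{eq:lu-weak}
    \abs{A-\Lh\Uh}\leq\frac1{3p}\abs\Lh\abs\Uh.
\end{equation}
Then each of the first \(p/2\) updates has at least
\begin{equation}\label{eq:lu-lower}
    e^{-2h^2/n_b}\,\frac{n^2}4-\frac n2-q\Pi
\end{equation}
fallback entries, where \(\Pi\) is the perimeter of its tiling.
\end{theorem}

\begin{proof}
Take \(X\), \(Y\), and \(\HH\) from Theorem~\ref{thm:lower}.
Let \(\mathcal X=[X\ \cdots\ X]\) and \(\mathcal Y=[Y;\ldots;Y]\), each with \(p/2\) copies, and put
\[
    A=\begin{bmatrix}I_{n/2}&\tau\mathcal Y\\ \tau\mathcal X&I_{n/2}\end{bmatrix},
\]
where \(\tau\) is a small power of two.
For \(\tau\leq1/(2n)\), this matrix is strictly diagonally dominant and \(\kappa_2(A)\leq2\).
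The constants in \(O(\cdot)\) below may depend on \(n\), \(d\), and the formats, but not on \(\tau\), the tilings, or the scalings.

In each of the first \(p/2\) steps, the diagonal block is the identity.
The computed trailing product vanishes outside the lower right quarter of \(A\), where its exact value is \(Z=\tau^2XY\).
It follows by induction that the off-diagonal quarters of \(\Lh\) and \(\Uh\) are exactly \(\tau\mathcal X\) and \(\tau\mathcal Y\).
By Lemma~\ref{lem:powers}, every computed entry of these products is a floating point sum of some of the \(n_b\) positive terms of \(Z_{ij}\).
The same holds for fallback entries, so on this quarter
\[
    0\leq\widehat C^{(t)}\leq(1+\uw)^{n_b}Z,\qquad t=1,\ldots,p/2.
\]
Let \(\widehat S\) be the computed trailing matrix after these steps.
Suppose that \(\widehat C^{(t)}_{ij}=0\) for some \(t\leq p/2\) and some \(i\neq j\).
Since the corresponding entry of \(A\) is zero,
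\begin{equation}\label{eq:schur}
    \abs{\widehat S_{ij}}\leq(1+\gamma_{n_b+p})\Bigl(\frac p2-1\Bigr)Z_{ij}\leq\frac{p-1}2Z_{ij}.
\end{equation}

We show that the remaining steps cannot repair or hide this error.
If \(x\in\F\), rounding to nearest gives \(\abs{\fl(y)-x}\leq2\abs{y-x}\).
Hence \(\widehat S=I_{n/2}+O(\tau^2)\).
The remaining steps subtract computed sums of products of off-diagonal entries and divide off-diagonal entries by pivots.
By~\eqref{eq:kappa}, every computed trailing product is bounded by a constant times the product of the absolute values of its factors, whatever the scalings.
By induction over the operations, the off-diagonal entries stay \(O(\tau^2)\), the pivots stay \(1+O(\tau^2)\), and each entry changes by \(O(\tau^4)\).
In particular, no rows are interchanged, and the computed factors \(\Lh_S\) and \(\Uh_S\) of \(\widehat S\) satisfy
\[
    (\abs{\Lh_S}\abs{\Uh_S})_{ij}=\abs{\widehat S_{ij}}+O(\tau^4).
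\]

The lower right quarter of \(\Lh\Uh\) is \((p/2)Z+\Lh_S\Uh_S\).
By~\eqref{eq:schur}, at the position under consideration \(\abs{A-\Lh\Uh}\) is at least \(Z_{ij}/2-O(\tau^4)\), while \(\abs\Lh\abs\Uh\) is at most \(pZ_{ij}+O(\tau^4)\).
Since \(Z_{ij}\geq\tau^2\theta^{32d}\), this contradicts~\eqref{eq:lu-weak} once \(\tau\) is small enough.

Thus none of the first \(p/2\) products has a zero at an off-diagonal position of \(\HH\).
The factor \(\tau\) commutes with splitting, so by Theorem~\ref{thm:lower} the tiles of one update contain at most \(q\Pi\) such positions.
At most \(n/2\) positions of \(\HH\) are diagonal, and~\eqref{eq:lu-lower} follows.
\end{proof}

\subsection{Computational costs}

In Theorem~\ref{thm:lu-upper}, the Tensor Core work and the accumulation work are at most those of the fixed normwise strategy of~\cite{CM} with the same \(d\).
Over all steps, finding the tiles and splitting their operands takes an expected \(O(dn^{5/2})\) operations.
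The fallback takes at most a fraction \(\phi_{n,n_b}\) of the operations of the ordinary trailing products.
This fraction tends to zero if \(n_b=o(\log^2n)\).

Now let \(n\to\infty\) in Theorem~\ref{thm:lu-lower}, with \(n_b/\log^2n\to\infty\), \(d=o(\sqrt{n_b})\), and \(n_b\Pi=O(n^2)\) in every update.
As in Corollary~\ref{cor:threshold}, the quantity~\eqref{eq:lu-lower} is \((1/4-o(1))n^2\).
A fallback entry costs \((2-o(1))n_b\) operations, so the first \(p/2\) updates spend at least \((1/4-o(1))n^3\) operations on fallback.
This is \(3/8-o(1)\) of the \(2n^3/3\) operations of an ordinary LU factorization.

\section{A constructed example}
\label{sec:example}

The constants in Theorem~\ref{thm:lower} are large partly because the theorem concerns the actual output.
If each tile must instead pass a selection criterion, a simpler argument gives a bound at a realistic size.
We take \(m=n=2^{16}\), \(k=256\), \(\theta=2^{-8}\), \(\varepsilon=2^{-45}\), and \(d\leq20\).
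We require that
\begin{equation}\label{eq:ideal}
    k(d+1)\theta^d\,\widetilde x_i\widetilde y_j\leq\varepsilon(\abs X\abs Y)_{ij}
\end{equation}
on each tile, where \(\widetilde x_i\) and \(\widetilde y_j\) are taken after scaling.
This condition uses the exact value of \(\abs X\abs Y\), so it follows from the componentwise multiplication criterion of~\cite{CM} for any valid lower estimate \(\xi\).

Choose independent uniform subsets \(S_i,T_j\subseteq[256]\) of size \(16\).
Put \(X_{il}=1\) for \(l\in S_i\) and \(Y_{lj}=1\) for \(l\in T_j\), and let all other entries be \(\delta=2^{-115}\).
Call \((i,j)\) hard if \(S_i\cap T_j=\emptyset\).
This has probability \(\binom{240}{16}/\binom{256}{16}>0.344\).

At a hard position \((XY)_{ij}\leq k\delta\), and \(\varepsilon\delta=\theta^{20}\), so~\eqref{eq:ideal} forces \(\widetilde x_i\widetilde y_j<1\).
Hence \(\max_{l\in S_i}D_{ll}<\min_{l\in T_j}D_{ll}\).
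If \(P\) indexes \(128\) smallest diagonal entries of \(D\), it follows that \(S_i\subseteq P\) or \(T_j\subseteq[256]\setminus P\).
A fixed set of size \(128\) contains a given \(S_i\) with probability at most \(2^{-16}\), and so contains \(60\) of the \(S_i\) with probability at most \(\binom n{60}2^{-960}\leq1/60!\).
The same holds for the \(T_j\), and \(2^{257}/60!<10^{-4}\).

There is therefore an outcome in which at least \(34\%\) of the positions are hard and every tile satisfying~\eqref{eq:ideal} contains at most \(59(\abs I+\abs J)\) of them.
Suppose that there are at most \(64\) tiles, or that every tile has at least \(1024\) rows and \(1024\) columns.
Then \(\Pi\leq n^2/512\), and
\[
    \phi\geq0.34-\frac{59}{512}>0.22.
\]
More than a fifth of this product must fall back, whichever scalings are chosen.
Unlike Theorem~\ref{thm:lower}, this example limits what the criterion can certify and makes no claim about the actual error.

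\section{Conclusion}
\label{sec:conclusion}

We have studied how much of the fallback in componentwise accurate Ozaki multiplication can be removed by tiling the output and scaling the inner dimension.
In the range of Corollary~\ref{cor:sharp}, and for split counts satisfying the normwise conditions, the worst-case number of tiles needed for a fallback fraction \(\phi\) is \(\exp(\Theta(\sqrt{k\log(1/\phi)}))\).
The upper bound needs only the estimate \(\xi_{\rm col}\) of~\cite{CM}, and the lower bound holds for every selection rule.

For tiled block LU, the resulting threshold is \(n_b\asymp\log^2n\).
Well below it, componentwise backward stability needs no more Tensor Core work than the fixed normwise strategy, and the fallback fraction tends to zero.
Well above it, under the restrictions of Section~\ref{sec:lu} on the split count, the splitting work, and the precision, a constant fraction of the factorization can be forced into ordinary arithmetic.
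The best constant in the exponent, and whether simple tilings are effective at practical block sizes, remain open.

\end{document}
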